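# A short proof of the arborescence theorem for comparative probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider comparative probability judgements on a finite space whose less likely events are pairwise disjoint and whose associated digraph is acyclic. Erreygers and Miranda described the extreme points of the resulting credal set by means of so-called extreme arborescences. We give a short, self-contained proof of their description, in which one maximality argument replaces all dimension counts and checks of linear independence. An extreme point determines the nodes of its arborescence but not always the edges, so the uniqueness in their statement has to be read as uniqueness of the node set. We also determine exactly how many arborescences give each extreme point.

*Keywords:* Comparative probabilities, credal sets, extreme points, arborescences

## 1. Introduction

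An expert who cannot put a number on the probability of an event may still be able to say that it is no less likely than another. Judgements of this kind go back to de Finetti [3]. Finitely many of them, on a finite space, determine a polytope of probability mass functions, called the comparative credal set. Its extreme points are of interest because lower and upper expectations are attained there.

Miranda and Destercke [10] determined these extreme points when only singletons are compared. Erreygers and Miranda [4, 5] allowed arbitrary events and encoded the judgements in a digraph. Their main structural result [5, Theorem 18] concerns *singular* assessments, in which the less likely events are pairwise disjoint. It says that, when the digraph is acyclic, the extreme points are given by certain rooted subtrees, the *extreme arborescences*.

Their proof, the only one of this theorem that we know of, has two halves. The first [5, Lemma 16] sorts the constraints saturated by an extreme point into three classes, bounds their ranks, and recovers an arborescence from the count. The second [5, Lemma 17] builds a mass function from an arborescence and shows by elimination that sufficiently many saturated constraints are linearly independent.

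In this paper we show that neither computation is needed. Given an extreme point, we take a maximal extreme arborescence inside its support. By maximality, the mass function of this arborescence saturates every constraint that the extreme point does, so the two coincide. In the other direction, the recursion that defines the mass function already shows that it is extreme.

One clause of the original statement needs care. It attaches a unique arborescence to each extreme point. This is true of the node set, and hence of the system of equations that the arborescence encodes. It is false for the edge set, already in an example from [5]. We prove the former and give an exact count for the latter.

Section 2 fixes the notation. Section 3 states the theorem, settles the question of uniqueness and derives the other two theorems of [5]. Section 4 credits related ideas from other fields, and Section 5 concludes. All proofs are in the appendix, and none of them relies on a result from the references.

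## 2. Comparative assessments and their digraphs

### 2.1. The credal set

Let $\mathcal X$ be a set of $n\ge 1$ *atoms*, and let
$$\mathcal C=\{(A_i,B_i): i=1,\dots,m\}$$
be a *comparative assessment*, that is, a set of pairs of subsets of $\mathcal X$. We write $p(A):=\sum_{x\in A}p(x)$. The *comparative credal set* $\mathcal M_{\mathcal C}$ consists of the functions $p\colon\mathcal X\to\mathbb R$ with $p(\mathcal X)=1$ that satisfy
$$p(x)\ge 0\quad(x\in\mathcal X),\qquad p(A_i)\ge p(B_i)\quad(i=1,\dots,m).\tag{1}$$
We say that $p$ *saturates* one of these inequalities if it satisfies it with equality, and we denote the support of $p$ by $\mathcal X_p$. The only geometric fact we need is the following textbook criterion; compare [1, Chapter 2].

**Lemma 1.** *An element $p$ of $\mathcal M_{\mathcal C}$ is an extreme point if and only if no other element of $\mathcal M_{\mathcal C}$ saturates all the inequalities in (1) that $p$ saturates.*

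### 2.2. Extreme arborescences

The definitions in this subsection are those of [5]. The nodes of the digraph $\mathcal G_{\mathcal C}$ are the atoms and $m$ *auxiliary nodes* $\xi_1,\dots,\xi_m$. There is an edge $x\to\xi_i$ for each $x\in A_i$ and an edge $\xi_i\to y$ for each $y\in B_i$. The assessment is *singular* if $B_1,\dots,B_m$ are pairwise disjoint, so that at most one edge enters each atom.

An *arborescence* is a tree with all edges directed away from one node, its root. A subdigraph $T$ of $\mathcal G_{\mathcal C}$ is an *extreme arborescence* if

- it is an arborescence whose root has no predecessors in $\mathcal G_{\mathcal C}$, and
- each of its auxiliary nodes has exactly one direct predecessor and exactly one direct successor in $T$.

In particular, the root is an atom. We write $\mathcal X_T$ for the set of atoms of $T$, and associate with $T$ the equations
$$p(x)=0\quad(x\notin\mathcal X_T),\qquad p(A_i)=p(B_i)\quad(\xi_i\text{ in }T).\tag{2}$$

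Singularity is used through the following observation.

**Lemma 2.** *Let $\mathcal C$ be singular and let $T$ be an extreme arborescence. If $\xi_i$ is in $T$, then $B_i\cap\mathcal X_T$ consists of the direct successor of $\xi_i$ in $T$. Otherwise, $B_i\cap\mathcal X_T=\emptyset$.*

**Running example.** As in [5, Figure 6], let $\mathcal X=\{1,2,3,4\}$ and
$$\mathcal C=\{(\{1\},\{2\}),\ (\{1,2\},\{3\}),\ (\{2,3\},\{4\})\}.$$
This assessment is singular and its digraph is acyclic. The path
$$1\to\xi_1\to2\to\xi_2\to3\to\xi_3\to4$$
is an extreme arborescence. Its equations are $p(2)=p(1)$, $p(3)=p(1)+p(2)$ and $p(4)=p(2)+p(3)$, and the only probability mass function that solves them is $(1,1,2,3)/7$.

## 3. Extreme points of the comparative credal set

### 3.1. Singular assessments

The following is [5, Theorem 18], with the meaning of uniqueness spelled out in part (iii).

**Theorem 3.** *Let $\mathcal C$ be singular and $\mathcal G_{\mathcal C}$ acyclic.*

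*(i) For every extreme arborescence $T$, exactly one probability mass function $p_T$ satisfies (2). It has support $\mathcal X_T$ and is an extreme point of $\mathcal M_{\mathcal C}$.*

*(ii) Every extreme point of $\mathcal M_{\mathcal C}$ equals $p_T$ for some extreme arborescence $T$.*

*(iii) Two extreme arborescences give the same extreme point if and only if they have the same nodes.*

Part (iii) cannot be strengthened to equality of digraphs.

**Running example.** The path $1\to\xi_1\to2\to\xi_2\to3$ is an extreme arborescence, and so is the union of the paths $1\to\xi_1\to2$ and $1\to\xi_2\to3$. Both give the extreme point $(1/4,1/4,1/2,0)$.

The choice of a direct predecessor for each auxiliary node is the only ambiguity.

**Proposition 4.** *Let $\mathcal C$ be singular and $\mathcal G_{\mathcal C}$ acyclic, and let $p$ be an extreme point of $\mathcal M_{\mathcal C}$. The number of extreme arborescences $T$ with $p_T=p$ is*
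$$\prod_{i\,:\,p(B_i)>0}|A_i\cap\mathcal X_p|.$$
*It equals one if and only if $p$ is uniform on its support.*

**Running example.** There are seven extreme points, with supports $\{1\}$, $\{1,2\}$, $\{1,3\}$, $\{1,2,4\}$, $\{1,3,4\}$, $\{1,2,3\}$ and $\{1,2,3,4\}$. The first five are uniform and come from one arborescence each. The last two come from two and four arborescences, respectively.

### 3.2. Two consequences

Theorems 19 and 22 of [5] follow quickly. The first bounds the number of extreme points.

**Corollary 5.** *Let $\mathcal C$ be singular and $\mathcal G_{\mathcal C}$ acyclic, with every $A_i$ non-empty. Then $\mathcal M_{\mathcal C}$ has at least $n$ and at most $2^{n-1}$ extreme points.*

Non-emptiness of the $A_i$ is tacit in [5]. It is needed for the lower bound, as $\mathcal X=\{1,2\}$ and $\mathcal C=\{(\emptyset,\{2\})\}$ show, but not for Theorem 3.

For the second, suppose that $\mathcal G_{\mathcal C}$ is itself an arborescence. The *closest common predecessor* of two atoms is the last node shared by the paths that lead to them from the root. For $D\subseteq\mathcal X$, let $H'(D)$ be the set of atoms on the paths from the root to the elements of $D$.

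**Corollary 6.** *Let $\mathcal G_{\mathcal C}$ be an arborescence, with every $A_i$ non-empty. The extreme points of $\mathcal M_{\mathcal C}$ are the uniform distributions on the sets $H'(D)$, where $D\subseteq\mathcal X$ is non-empty and the closest common predecessor of any two elements of $D$ is an atom.*

## 4. Connection with other fields

Polytopes with a similar triangular structure are well known. Let $\mathcal C$ be singular and $\mathcal G_{\mathcal C}$ acyclic, and let $R$ be the set of atoms without predecessors. If we normalise the mass of $R$ instead of that of $\mathcal X$ and add slack variables, the constraints become
$$q(R)=1,\qquad q(B_i)+s_i-q(A_i)=0,\qquad q,s\ge0.$$
Every variable has exactly one positive coefficient, so this is a Leontief substitution system. Extreme points of such systems were studied by Dantzig [2] and Veinott [11]. Martin, Rardin and Campbell [9] treat related polyhedra on directed hypergraphs.

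The same polytope can be built by the scaled extensions of Farina, Ling, Fang and Sandholm [6]. Repeated use of a lemma of Farina and Sandholm [7, Lemma 1] then gives a list that contains its vertices.

Either theory offers another route to Theorem 3. One would have to show that the change of normalisation preserves extreme points, prove or import the description of the vertices, and translate it into arborescences. Our proof works directly in $\mathcal M_{\mathcal C}$ and has none of these steps. Its guiding idea, to grow a combinatorial object inside the support of a feasible point, is familiar from the decomposition of network flows into paths [8].

## 5. Conclusions

For singular assessments with an acyclic digraph, the description of the extreme points rests on two facts. The equations of an extreme arborescence can be solved one atom at a time, and a maximal extreme arborescence inside the support of a compatible mass function inherits all of that function's saturated constraints. The argument depends on singularity, and we make no claim about general acyclic assessments, which were left open in [5].

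## References

[1] D. Bertsimas and J. N. Tsitsiklis. *Introduction to Linear Optimization*. Athena Scientific, 1997.

[2] G. B. Dantzig. Optimal solution of a dynamic Leontief model with substitution. *Econometrica*, 23:295–302, 1955.

[3] B. de Finetti. Sul significato soggettivo della probabilità. *Fundamenta Mathematicae*, 17:298–329, 1931.

[4] A. Erreygers and E. Miranda. A study of the set of probability measures compatible with comparative judgements. In *Proceedings of IPMU 2020*, pages 165–179. Springer, 2020.

[5] A. Erreygers and E. Miranda. A graphical study of comparative probabilities. *Journal of Mathematical Psychology*, 2021.

[6] G. Farina, C. K. Ling, F. Fang and T. Sandholm. Efficient regret minimization algorithm for extensive-form correlated equilibrium. arXiv:1910.12450, 2019.

[7] G. Farina and T. Sandholm. Polynomial-time computation of optimal correlated equilibria in two-player extensive-form games with public chance moves and beyond. arXiv:2009.04336, 2020.

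[8] L. R. Ford and D. R. Fulkerson. *Flows in Networks*. Princeton University Press, 1962.

[9] R. K. Martin, R. L. Rardin and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38:127–138, 1990.

[10] E. Miranda and S. Destercke. Extreme points of the credal sets generated by comparative probabilities. *Journal of Mathematical Psychology*, 64–65:44–57, 2015.

[11] A. F. Veinott, Jr. Extreme points of Leontief substitution systems. *Linear Algebra and its Applications*, 1:181–194, 1968.

## Appendix: Proofs

The first three proofs make up the entire proof of the main theorem.

**Proof of Lemma 1.** If another element $q$ saturates all the inequalities that $p$ saturates, then $p\pm\varepsilon(q-p)\in\mathcal M_{\mathcal C}$ for small $\varepsilon>0$, so $p$ is not extreme. Conversely, if $p$ is a proper convex combination of two other elements, then both saturate every inequality that $p$ saturates. $\square$

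**Proof of Lemma 2.** An atom $y\in B_i\cap\mathcal X_T$ has a predecessor in $\mathcal G_{\mathcal C}$, so it is not the root, and some edge of $T$ enters it. By singularity, that edge is $\xi_i\to y$. Hence $\xi_i$ is in $T$, and $y$ is its unique direct successor there. Conversely, every direct successor of $\xi_i$ lies in $B_i$. $\square$

**Proof of Theorem 3.** As $\mathcal G_{\mathcal C}$ is acyclic, we can order its nodes so that every edge points forwards.

(i) By Lemma 2, the equations (2) say that $p$ vanishes outside $\mathcal X_T$ and that
$$p(y)=p(A_i\cap\mathcal X_T)\quad\text{for every edge }\xi_i\to y\text{ of }T.\tag{3}$$
There is one such equation for each non-root atom $y$ of $T$, and its right-hand side is a non-empty sum over earlier atoms of $T$. So (3) recursively determines the masses on $\mathcal X_T$ as positive multiples of the mass of the root, which normalisation then fixes. This gives a unique $p_T$, with support $\mathcal X_T$.

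If $\xi_i$ is not in $T$, then $p_T(B_i)=0$ by Lemma 2. Hence $p_T\in\mathcal M_{\mathcal C}$. As no other element of $\mathcal M_{\mathcal C}$ satisfies (2), $p_T$ is extreme by Lemma 1.

(ii) Let $p$ be an extreme point. The first atom of $\mathcal X_p$ has no predecessors: if it belonged to $B_i$, then $p(A_i)\ge p(B_i)>0$, and $\mathcal X_p$ would contain an earlier atom. This atom on its own is thus an extreme arborescence. We may therefore choose an extreme arborescence $T$ that is maximal subject to $\mathcal X_T\subseteq\mathcal X_p$.

By Lemma 1, $p=p_T$ will follow if $p_T$ saturates every inequality that $p$ saturates. Certainly $p_T$ vanishes wherever $p$ does. Suppose that $p(A_i)=p(B_i)$ but $p_T(A_i)>p_T(B_i)$. Then $\xi_i$ is not in $T$, and $A_i$ contains an atom $x$ of $T$. Since
$$p(B_i)=p(A_i)\ge p(x)>0,$$
there is some $y\in B_i\cap\mathcal X_p$, and $y$ is not in $T$ by Lemma 2. Attaching $x\to\xi_i\to y$ to $T$ contradicts maximality.

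(iii) The equations (2) depend only on the nodes of $T$. Conversely, $p_T$ determines $\mathcal X_T$ by (i), and $\mathcal X_T$ determines the auxiliary nodes of $T$ by Lemma 2. $\square$

**Proof of Proposition 4.** Write $p=p_T$, and let $x^*$ be the root of $T$. By Theorem 3 and Lemma 2, the extreme arborescences that give $p$ are those whose nodes are the atoms in $\mathcal X_p$ and the $\xi_i$ with $p(B_i)>0$. Lemma 2 fixes the edge leaving each such $\xi_i$. It remains to choose its direct predecessor in $A_i\cap\mathcal X_p$.

Every set of choices gives an acyclic digraph in which no edge enters $x^*$ and exactly one edge enters each other node. Walking backwards from any node leads to $x^*$, and there is one edge fewer than there are nodes. The digraph is therefore an arborescence, and it is extreme. This proves the formula.

If all factors equal one, then (3) gives each non-root atom of $T$ the mass of an earlier one, so $p$ is uniform on $\mathcal X_p$. Conversely, if $p$ is uniform on $\mathcal X_p$, then (3) forces every factor to equal one. $\square$

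**Proof of Corollary 5.** By Theorem 3 and Lemma 2, we have to count the distinct sets $\mathcal X_T$. Let $r$ be the number of atoms without predecessors. Each $\mathcal X_T$ contains exactly one of them, so there are at most $r2^{n-r}\le2^{n-1}$ such sets.

For the lower bound, walk backwards from an atom $x$ for as long as possible. The walk stops by acyclicity, and it stops at an atom because no $A_i$ is empty. The resulting path is an extreme arborescence whose last atom, in the order fixed in the proof of Theorem 3, is $x$. Different atoms $x$ thus give different sets $\mathcal X_T$. $\square$

**Proof of Corollary 6.** The digraph is acyclic and at most one edge enters each node. So $\mathcal C$ is singular, every $A_i$ is a singleton, and the root is an atom. By Theorem 3 and Proposition 4, the extreme points are the uniform distributions on the sets $\mathcal X_T$.

For non-empty $D\subseteq\mathcal X$, let $T_D$ be the union of the paths from the root to the elements of $D$. This is an arborescence with atoms $H'(D)$. Each of its auxiliary nodes has one direct predecessor and at least one direct successor, and it has more than one direct successor exactly when two of the paths part there. Hence $T_D$ is extreme if and only if the closest common predecessor of any two elements of $D$ is an atom.

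Finally, every extreme arborescence $T$ equals $T_D$ for $D=\mathcal X_T$, because it shares its root with $\mathcal G_{\mathcal C}$ and all of its leaves are atoms. $\square$
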